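\documentclass[11pt,letterpaper]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\lb}[1]{\underline{t_{#1}}}

\title{Every Re-solve Must Pay for Itself:\\ A Short Proof of the Bound on Costly MILP Re-solving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An operator who runs a Mixed-Integer Linear Program (MILP) on streaming data must decide when a better solution is worth the price of computing it. \citet{ai2025} bound the number of re-solves that an optimal policy makes in a stable environment, and show that the earliest possible re-solving times spread out. Their proof passes to a discounted problem, derives a recurrence for these times, solves it, and differentiates the solution. We give a simpler proof that tracks the loss of the solution in use. If a re-solve costs $C$ and the environment changes with probability $\rho$ per step, every re-solve after the first must lower the normalized loss by at least $\rho C$. This loss starts at no more than a constant $U$ and is nonnegative, so there are at most $U/(\rho C)$ such re-solves. Bernoulli's inequality shows that this implies the earlier bound. The spacing statement follows from monotonicity alone. We also correct the original statement in its boundary cases.
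\end{abstract}

\section{Introduction}\label{sec:intro}
Delivery routes and production plans are often computed from MILPs whose cost coefficients are estimated from past observations. Each new observation improves the estimate, but acting on it requires another expensive solve. A carrier that recomputes its routes today, for example, pays at once and benefits only until traffic patterns next shift. It is natural to ask how many re-solves can be worthwhile between two shifts.

\citet{ai2025} answer this question in their main theoretical result, Theorem~3.3. Suppose that a re-solve costs $C$, that the environment changes with probability $\rho$ per step, and that a solution computed from $n$ observations has normalized loss between $Ln^{-\alpha}$ and $Un^{-\alpha}$. Their bound on the number of re-solves in a stable environment is
\begin{equation}\label{eq:f}
f(C)=\frac{\log\bigl(\rho C/(\rho C+L-U)\bigr)}{\log(U/L)},
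\end{equation}
whatever the horizon. The theorem also says that the gaps in a certain sequence of lower bounds on the re-solving times increase.

Their argument follows the \emph{times} of the re-solves. At each re-solve it converts a loss into a time using $L$, and converts that time back into a loss using $U$. This is the source of the recurrence that must be solved, and of the logarithms in \eqref{eq:f}. We observe that the conversions are unnecessary. The solution that one re-solve installs is the solution that the next one discards, so the improvements in \emph{loss} telescope.

\paragraph{Our Contributions.}
First, we prove the counting bound with one exchange argument and one telescoping sum. The proof uses no Bellman equation, no reduction to a discounted problem and no auxiliary sequence of times. We prove the spacing statement without a closed form or a derivative. No result of \citet{ai2025} is used.

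Second, the shorter proof gives more. Our bound $U/(\rho C)$ implies \eqref{eq:f}, involves neither $L$ nor $\alpha$, and holds for every $C>0$, whereas \eqref{eq:f} is defined only when $\rho C>U-L>0$. Starting the same sum later gives a bound of order $C^{-1/(1+\alpha)}$ for small $C$.

Third, we make the boundary cases precise. The printed theorem is off by one at the start of the schedule, and it omits a restriction on $C$ that its proof makes. We give a counterexample to the literal wording and prove the statement with these cases corrected (Remark~\ref{rem:boundary}).

\subsection{Related Works}
Two lines of work bear on our proof.

\paragraph{Re-solving and retraining schedules.}
The model and the theorem are due to \citet{ai2025}, and theirs is the only earlier proof that we know. Testing optimality by deleting one re-solve is also their idea: they use it in the discounted problem to prove their Theorem~3.2. Before them, \citet{regol2025} deleted the last retraining from a schedule to bound the number of retrainings of a predictive model. We make the deletion in the original process and keep the actual losses in the resulting inequality, which is what allows the sum to telescope.

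\paragraph{Replacement under a fixed cost.}
The principle that an investment must earn its interest and depreciation goes back at least to the user cost of capital of \citet{jorgenson1963}. Here $\rho C$ plays that role. \citet{balcer1984} obtain a threshold rule for adopting a better technology. \citet{digalakis2025} study a single switch between predictive models, where an amortized switching cost and the exponent $1/(1+\alpha)$ also appear. Counting operations by the decrease of a nonnegative quantity is the standard potential method \citep{tarjan1985}. Our contribution is to see that these familiar ideas suffice here.

\section{Preliminaries}\label{sec:prelim}
We use the model of \citet{ai2025}. At each step $t\in\{1,\dots,T\}$, the decision maker uses a solution $x_t$ from the fixed set $\{x\in\ZZ_{\ge0}^d:Ax\le b\}$. An objective $c_t$ is then drawn afresh from a distribution $p_t$ and revealed. At each step $t\ge2$, a \emph{change} occurs with probability $\rho\in(0,1)$, independently of the past. Otherwise $p_t=p_{t-1}$. Decisions do not affect the environment.

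A default solution is used at time $1$. At each later time, the policy either keeps its solution ($\xi_t=0$) or pays $C>0$ to re-solve ($\xi_t=1$). A re-solve computes a solution from the objectives observed since the last change, so its output does not depend on earlier re-solves. The cumulative loss is
\[
CL(\pi)=\sum_{t=1}^T\bigl(c_t^\top x_t-c_t^\top x_t^*\bigr)+C\|\xi\|_1,
\]
where $x_t^*$ is optimal for $c_t$. We fix any policy $\pi^*$ that minimizes $\E[CL(\pi)]$, and take this minimum to be finite.

Let $\sigma$ be the time of the first change, with $\sigma=\infty$ if there is none. Let $2\le t_1<\dots<t_K$ be the times at which $\pi^*$ re-solves, up to and including time $\sigma$. The $k$-th re-solve uses $t_k-1$ observations from $p_1$. On the event that the environment never changes, $K$ is the total number of re-solves. This event has positive probability, so our almost sure statements also hold conditionally on it.

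\section{Theoretical Analysis}\label{sec:theory}
We state the three assumptions of \citet{ai2025} in the form in which their proofs use them.

\begin{assumption}\label{ass:homo}
When a change occurs, it does not matter which earlier solution is held. The expected loss at that step and the least expected cost of the remaining steps are the same for all of them.
\end{assumption}

\begin{assumption}\label{ass:feature}
The information available at time $t$ reveals the changes that occurred before $t$.
\end{assumption}

\begin{assumption}\label{ass:decay}
There are $0<L\le U$ and $\alpha>0$ such that, while the environment is stable, a solution computed from $n\ge1$ observations has expected optimization loss $\ell/(1-\rho)$ per step, where $Ln^{-\alpha}\le\ell\le Un^{-\alpha}$.
\end{assumption}

Assumption~\ref{ass:homo} is the restart property used in their Appendix~A.1. Assumption~\ref{ass:feature} is the only part of their assumption on the state that we need; see their Appendix~A.6.

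We call $\ell$ the \emph{normalized loss} of the solution, and write $\ell_k$ for that of the solution computed at time $t_k$. If the timing of re-solves may depend on the observed objectives, the expectation in Assumption~\ref{ass:decay} is over the fresh objective, given the solution obtained. If the timing depends only on the clock and the change points, it is also over the $n$ observations. Our proof is the same in both cases, and Remark~\ref{rem:drift} covers posterior expectations.

The whole count rests on the following lemma.

\begin{lemma}\label{lem:drop}
Under Assumptions~\ref{ass:homo}--\ref{ass:decay}, almost surely $\ell_k-\ell_{k+1}\ge\rho C$ for all $1\le k<K$.
\end{lemma}

To state the theorem, define as in \citet{ai2025}
\begin{equation}\label{eq:rec}
\lb{0}=1,\qquad \lb{1}=2,\qquad
\lb{k+1}=1+\left[\frac{L}{U(\lb{k}-1)^{-\alpha}-\rho C}\right]^{1/\alpha}\quad(k\ge1),
\end{equation}
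for as long as the denominator is positive.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:homo}--\ref{ass:decay}, the following hold.
\begin{enumerate}
\item[(i)] If $\rho C\ge U-L$, then $\lb{k+1}-\lb{k}\ge\lb{k}-\lb{k-1}$ for every $k\ge2$ for which $\lb{k+1}$ is defined.
\item[(ii)] Almost surely, $K-1\le U/(\rho C)$. Whenever $f(C)$ is defined, it follows that
\[
K-1\le\min\left\{T,\ \frac{\log\bigl(\rho C/(\rho C+L-U)\bigr)}{\log(U/L)}\right\}=\cO(1/C).
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:boundary}
Theorem~3.3 of \citet{ai2025} is printed with $K$ in place of $K-1$, and without the conditions $k\ge2$ and $\rho C\ge U-L$. Example~\ref{ex:boundary} shows that each of these three corrections is necessary. None of them gives up anything that the original argument establishes. That argument bounds the last index after which \emph{another} re-solve can occur, which is $K-1$. Its closed form for $\lb{k}$ starts at $k=1$, and it explicitly restricts to $\rho C\ge U-L$. The first re-solve is special because no assumption limits the loss of the default solution.
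\end{remark}

The lemma also shows that the $\lb{k}$ are lower bounds on the re-solving times, although our proof of the theorem does not need this.

\begin{corollary}\label{cor:lower}
Almost surely, $\lb{k}$ is defined and $t_k\ge\lb{k}$ for all $1\le k\le K$.
\end{corollary}

When re-solving is cheap, the decay of the loss gives a better rate.

\begin{corollary}\label{cor:rate}
Almost surely, $K\le1+2\bigl(U/(\rho C)\bigr)^{1/(1+\alpha)}$. If $\rho C\le(1-2^{-\alpha})U/2$, then Theorem~\ref{thm:main}(ii) holds with $K$ in place of $K-1$.
\end{corollary}

\section{Conclusion and Discussion}
An optimal policy re-solves rarely because each re-solve after the first must remove at least $\rho C$ from a loss that starts at no more than $U$. Two questions remain. Theorem~\ref{thm:main}(i), like the original statement, concerns the lower bounds $\lb{k}$. For which loss curves do the gaps between the optimal times themselves increase? And what replaces Lemma~\ref{lem:drop} when changes are detected only after a delay?

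\begin{thebibliography}{9}

\bibitem[Ai et~al.(2025)]{ai2025}
Rui Ai, Hugo De~Oliveira Barbalho, Sirui Li, Alexei Robsky, David Simchi-Levi, and Ishai Menache.
\newblock Solve smart, not often: Policy learning for costly MILP re-solving.
\newblock arXiv:2509.23470, 2025.

\bibitem[Balcer and Lippman(1984)]{balcer1984}
Yves Balcer and Steven~A. Lippman.
\newblock Technological expectations and adoption of improved technology.
\newblock \emph{Journal of Economic Theory}, 34:292--318, 1984.

\bibitem[Digalakis et~al.(2025)]{digalakis2025}
Vassilis Digalakis~Jr, Christophe P\'erignon, S\'ebastien Saurin, and Flore Sentenac.
\newblock The challenger: When do new data sources justify switching machine learning models?
\newblock arXiv:2512.18390, 2025.

\bibitem[Jorgenson(1963)]{jorgenson1963}
Dale~W. Jorgenson.
\newblock Capital theory and investment behavior.
\newblock \emph{American Economic Review}, 53(2):247--259, 1963.

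\bibitem[Regol et~al.(2025)]{regol2025}
Florence Regol, Leo Schwinn, Kyle Sprague, Mark Coates, and Thomas Markovich.
\newblock When to retrain a machine learning model.
\newblock In \emph{International Conference on Machine Learning}, 2025. arXiv:2505.14903.

\bibitem[Tarjan(1985)]{tarjan1985}
Robert~E. Tarjan.
\newblock Amortized computational complexity.
\newblock \emph{SIAM Journal on Algebraic and Discrete Methods}, 6(2):306--318, 1985.

\end{thebibliography}

\appendix
\section{Omitted Proofs in Section~\ref{sec:theory}}
Sections~\ref{app:drop} and~\ref{app:main} form the complete proof of the theorem.

\subsection{Proof of Lemma~\ref{lem:drop}}\label{app:drop}
Fix $k$ and $t$, and write $\Delta=\ell_k-\ell_{k+1}$. Let $E$ be the event that $t_{k+1}=t\le\sigma$ and $\Delta<\rho C$. By Assumption~\ref{ass:feature}, $E$ is determined by the information at time $t$. Modify $\pi^*$ on $E$ as follows: skip the re-solve at time $t$, keep all other re-solving times of $\pi^*$ through step $\sigma$, and act optimally after step $\sigma$.

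The skip saves $C$. By Assumption~\ref{ass:homo}, it does not increase the expected loss at step $\sigma$ or the expected cost afterwards. At a step $s$ with $t\le s<\sigma$, either the two policies hold the same solution, or the new policy holds the $k$-th solution while $\pi^*$ holds the $(k+1)$-th. Each such step therefore adds at most $\max\{\Delta,0\}/(1-\rho)$ in conditional expectation. Given the information at time $t$, the expected number of such steps is at most $\sum_{j\ge1}(1-\rho)^j=(1-\rho)/\rho$. So on $E$ the conditional expected cost changes by at most
\[
\frac{\max\{\Delta,0\}}{\rho}-C<0.
\]
Since $\pi^*$ is optimal, $E$ has probability zero. There are finitely many pairs $(k,t)$, and the lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
(i) Put $u_k=\lb{k}-1$. Then \eqref{eq:rec} reads
\[
u_1=1,\qquad u_{k+1}=u_k\,g(u_k),\qquad\text{where}\quad g(u)=\left(\frac{L}{U-\rho Cu^{\alpha}}\right)^{1/\alpha}.
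\]
The function $g$ is increasing where its denominator is positive, and $g(1)\ge1$ because $\rho C\ge U-L$. By induction, $1=u_1\le u_2\le\cdots$. For $k\ge1$, the gap $\lb{k+1}-\lb{k}=u_k\,(g(u_k)-1)$ is thus a product of two nonnegative factors, each nondecreasing in $k$.

\medskip\noindent
(ii) We may assume $K\ge1$. Put $m=K-1$, so that $m\le T$. By Lemma~\ref{lem:drop},
\begin{equation}\label{eq:tele}
m\,\rho C\le\sum_{k=1}^{m}(\ell_k-\ell_{k+1})\le\ell_1\le U,
\end{equation}
which is the first bound. If $\rho C>U-L>0$, Bernoulli's inequality and \eqref{eq:tele} give
\begin{equation}\label{eq:bern}
\left(\frac LU\right)^{m}\ge1-m\,\frac{U-L}{U}\ge1-\frac{U-L}{\rho C}>0.
\end{equation}
Taking logarithms gives $m\le f(C)$. Finally, $f(C)=\cO(1/C)$ as $C\to\infty$, because the numerator in \eqref{eq:f} is at most $(U-L)/(\rho C+L-U)$. \qed

\subsection{Proof of Corollary~\ref{cor:lower}}
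For $1\le k<K$, Lemma~\ref{lem:drop} and Assumption~\ref{ass:decay} give
\begin{equation}\label{eq:gap}
0<L(t_{k+1}-1)^{-\alpha}\le U(t_k-1)^{-\alpha}-\rho C.
\end{equation}
This is Theorem~3.2 of \citet{ai2025}. We have $t_1\ge2=\lb{1}$. If $t_k\ge\lb{k}$, then \eqref{eq:gap} remains true with $\lb{k}$ in place of $t_k$. Hence $\lb{k+1}$ is defined and $t_{k+1}\ge\lb{k+1}$. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}
Let $1\le j\le K$. Since $t_j-1\ge j$, starting the sum in \eqref{eq:tele} at $k=j$ gives $(K-j)\rho C\le\ell_j\le Uj^{-\alpha}$. Thus
\[
K\le j+\frac{U}{\rho C}\,j^{-\alpha},
\]
and this is trivially true for $j>K$ as well. Taking $j=\lceil(U/(\rho C))^{1/(1+\alpha)}\rceil$ proves the first claim. If $\rho C\le(1-2^{-\alpha})U/2$, taking $j=2$ gives $K\le U/(\rho C)$, so \eqref{eq:bern} applies with $m=K$. \qed

\subsection{Scope of the Statement}
We first justify the corrections in Remark~\ref{rem:boundary}.

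\begin{example}\label{ex:boundary}
Take $T=3$, $\rho=4/5$, $C=15/4$, $L=4$, $U=5$ and $\alpha=2$. The feasible solutions are the three unit vectors of $\ZZ^3$, and the default is the third. Under $p_1$ the objective is $(625Z/2,\,0,\,50)$, where $Z$ is Bernoulli with mean $4/5$. A change permutes the three coordinates uniformly at random. A re-solve minimizes the sample-mean objective and breaks ties uniformly. The timing of re-solves depends on the clock and the past change points, so Assumption~\ref{ass:feature} holds, and Assumption~\ref{ass:homo} holds by symmetry.

With $n$ observations, the solver picks the random coordinate with probability $5^{-n}/2$, and that coordinate has expected loss $250$. The normalized loss is therefore $5$ for $n=1$ and $1$ for $n=2$. So Assumption~\ref{ass:decay} holds for both sample sizes that can occur. The default has normalized loss $10$.

Step $3$ is reached without an earlier change with probability $1/5$. Up to a common constant, the expected costs of the four schedules are as follows.
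\[
\begin{array}{c|l}
\text{Re-solving times}&\text{Expected cost}\\ \hline
\text{none}&10+10/5=12\\
3&10+(C+1)/5=10.95\\
2&(C+5)+5/5=9.75\\
2,3&(C+5)+(C+1)/5=9.70
\end{array}
\]
Hence $K=2$ when no change occurs, while $f(C)=\log(3/2)/\log(5/4)<2$. So $K-1$ cannot in general be replaced by $K$.

For the same parameters, $(\lb{0},\lb{1},\lb{2})=(1,2,1+\sqrt2)$, so the inequality in part~(i) fails at $k=1$. If instead $C=1$, then $\rho C<U-L$ and $(\lb{1},\lb{2},\lb{3})\approx(2,1.976,1.948)$, so it fails at $k=2$.
\end{example}

Finally, the bound $f(C)$ does not depend on how the expectation in Assumption~\ref{ass:decay} is read.

\begin{remark}\label{rem:drift}
Suppose that $p_1$ is itself random and that the expectation is taken under the current posterior. The normalized loss of a fixed solution may then move within $[Ln^{-\alpha},Un^{-\alpha}]$ as data arrive. Put $y_k=(t_k-1)^{-\alpha}$ and $q=L/U<1$. The proof in Section~\ref{app:drop} applies word for word with $\Delta=Uy_k-Ly_{k+1}$, and gives $\rho C\le U(y_k-qy_{k+1})$. These inequalities telescope with weights $q^{k-1}$. For $m=K-1\ge0$,
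\[
\rho C\,\frac{1-q^m}{1-q}\le U(y_1-q^my_{m+1})\le U.
\]
Thus $q^m\ge1-(U-L)/(\rho C)$, as in \eqref{eq:bern}, and again $K-1\le f(C)$ whenever $f(C)$ is defined. Part~(i) concerns only the sequence \eqref{eq:rec} and is unaffected.
\end{remark}

\end{document}
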